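# Exploring Unknown Markov Decision Processes without Paying for the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement learning methods must collect a prescribed number of samples from each state-action pair of an unknown Markov decision process (MDP), along a single trajectory. Known guarantees charge the diameter of the MDP for every sample. Tarbouriech, Pirotta, Valko and Lazaric (2021) asked whether this charge can be avoided, and whether a learner can compete with an optimal strategy that knows the dynamics. We answer both questions. Suppose that there are $m$ possible transitions, and that the end points of each can be reached from one another in $\kappa$ expected steps. Our algorithm then meets any requirement in $(1+\varepsilon)\mathrm{OPT}+\tilde O(\kappa^2m/\varepsilon)$ steps. We also prove that an additive term $\Omega(\kappa^2m)$ is necessary. The algorithm builds on an idea of Eberle et al. from online graph exploration, which interleaves a black-box algorithm with Nearest Neighbor. The same scheme gives average-reward regret $\tilde O(\kappa\sqrt{mT})$ with no lower-order term.

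## 1 Introduction

A learning agent without a simulator has to travel to its data. A robot that wants to test an action in a distant room must first get there, using controls whose effects it is still learning. This task underlies model estimation, the search for sparse rewards, and the online use of algorithms designed for simulators.

We study the *sample collection problem* in a communicating MDP with $S\ge2$ states and $A$ actions. Playing a pair $e=(s,a)$ at its state $s(e)=s$ takes one step and moves the agent to a state drawn from an unknown distribution $P_e$. There are no resets. Given integers $b(e)\ge0$ with sum $B\ge1$, the agent must play every pair $e$ at least $b(e)$ times. The case $b\equiv1$ is called *covering*. As in competitive analysis, the benchmark $\mathrm{OPT}$ is the least expected number of steps needed by a strategy that knows $P$.

Let $d(s,y)$ be the least expected time to reach $y$ from $s$, and let $D=\max_{s,y}d(s,y)$ be the *diameter*. Tarbouriech et al. [17] introduced the problem and solved it in $\tilde O(BD+D^{3/2}S^2A)$ steps. They left two questions open [17, Section 3.2].

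1. Can one avoid paying a worst-case travel time for each sample? They note that a deterministic chain can be traversed in $S$ steps, with no factor $D$, but that random transitions make the order of visits hard to control.
2. Can a learner have a cost comparable to $\mathrm{OPT}$ for every finite requirement?

We answer these questions in terms of a local quantity. An MDP has *local diameter* at most $\kappa\ge1$ if

$$d(s,y)\le\kappa\quad\text{and}\quad d(y,s)\le\kappa\qquad\text{whenever } P_{s,a}(y)>0\text{ for some }a.$$

This is a variant of a notion of Bourel, Maillard and Talebi [4]. The condition always holds with $\kappa=D$, and it implies $D\le\kappa S$. We write $m=\sum_e|\operatorname{supp}P_e|$.

For example, consider a maze in which the intended move succeeds with probability at least $2/3$, and otherwise the agent stays or slips to an adjacent cell. Here $\kappa\le3$ and $m=O(S)$, while $D$ can be of order $S$. In that case the bound of [17] for covering is $\tilde O(S^{3.5})$, and any bound containing a term $DSA$ is at least quadratic.

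### 1.1 Our results

Our main result compares the learner with the offline optimum.

**Theorem 1.** *There is an algorithm that, given $b$, $\kappa$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, has the following guarantee in every communicating MDP of local diameter at most $\kappa$. With probability at least $1-\delta$, it meets the requirement $b$ within*

$$(1+\varepsilon)\,\mathrm{OPT}+O\Big(\frac{\kappa^2m}{\varepsilon}\log^2\frac{SA\kappa B}{\varepsilon\delta}\Big)$$

*steps.*

An informed agent can walk around a spanning tree of the transition graph and return after each sample. Hence $\mathrm{OPT}\le(\kappa+1)B+2\kappa S$, and Theorem 1 gives the bound $O(\kappa B)+\tilde O(\kappa^2m)$. In particular, every maze as above is covered in $\tilde O(S)$ steps. If $\kappa$ is unknown, the bound grows by one logarithmic factor.

The quadratic dependence on $\kappa$ is unavoidable.

**Theorem 2.** *Let $\kappa\ge2$, $A\ge512$, $S\ge4\kappa\ln(\kappa^2SA)$ and $b\equiv1$. For every algorithm, there is an MDP with local diameter at most $\kappa$, two successors per pair and $\mathrm{OPT}=O(SA+\kappa S\log S)$, on which the algorithm needs more than $2^{-23}\kappa^2SA$ steps with probability at least $1/2$.*

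For covering we have $\mathrm{OPT}\ge SA$. Taking $A\ge\kappa\log S$ in Theorem 2, we conclude that the best competitive ratio for covering MDPs with a bounded number of successors per pair is $\tilde\Theta(\kappa^2)$. Thus no constant ratio is possible in general, while the ratio approaches one when $\mathrm{OPT}$ is large compared with $\kappa^2m$ times logarithmic factors.

Theorem 1 rests on a general scheme. Consider a black-box algorithm $\mathcal A$ with two operations. It may play an action, which we call an *own step*. It may also *request* to be taken from its current state $s$ to some state of a nonempty set $Y$. The *length* of this request is $d(s,Y)=\min_{y\in Y}d(s,y)$.

**Theorem 3.** *Given $\kappa$, $\delta$ and a horizon $N$, there is a scheme that serves the requests of any algorithm $\mathcal A$ in an unknown communicating MDP of local diameter at most $\kappa$. With probability at least $1-\delta$, at most $8L+O(\kappa^2m\log^2(SAN/\delta))$ of the first $N$ steps are spent on requests, where $L$ is the total length of the requests issued.*

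The scheme follows Eberle, Lindermayr, Megow, Nölke and Schlöter [8], who protect an arbitrary graph exploration algorithm by interleaving it with Nearest Neighbor (NN). They observe that the analysis of NN by Rosenkrantz, Stearns and Lewis [14] survives when the search is interrupted and resumed elsewhere. They also withhold the observations of NN from the black box.

We use both ideas. In an MDP, chance interrupts the search all the time, and the agent cannot backtrack through dynamics it has not yet learned. NN never needs to backtrack, and its analysis holds for any order of visits. The main new ingredient is a stability lemma: updating the model at one pair raises the estimated travel time by only $O(\kappa^2)$, however distant the target is.

The scheme also applies to regret minimization. Suppose that each play of $e$ yields an independent reward in $[0,1]$ with unknown mean $r(e)$, and let $r^*$ be the optimal long-run average reward.

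**Theorem 4.** *There is an algorithm that, given $\kappa$, $m$, $T$ and $\delta$, plays pairs $e_1,\dots,e_T$ such that $Tr^*-\sum_tr(e_t)=O(\kappa\sqrt{mT}\log^2(2T/\delta))$ with probability at least $1-\delta$, in every communicating MDP with local diameter at most $\kappa$ and $m$ possible transitions.*

We count only steps in the environment and assume that planning problems are solved exactly. Unlike [17], we fix the requirement in advance. When $\kappa$ is close to $D$ and the supports are large, our additive term can exceed theirs.

### 1.2 Further related work

Walking to an insufficiently known state goes back to E³ [10] and R-max [5]. Optimistic planning with updates at doubled counts is from UCRL2 [9], and the algorithm of [17] also heads optimistically for the nearest under-sampled state. Sharper analyses of shortest-path and average-reward learning [18, 16] keep lower-order terms that multiply the size of the MDP by a global travel or mixing time. The regret bound of [4] uses local diameters but retains a term $D\sqrt T$.

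For episodic MDPs, Al-Marjani, Tirinzoni and Kaufmann [1] compare sample collection with a minimum-flow problem, up to logarithmic factors and additive terms. We use a similar relaxation. Our choice of flows is an instance of optimal design [11], as used in batched and reward-agnostic reinforcement learning [19, 12]. Nawaz and Ornik [13] study cover times as a planning problem.

For undirected weighted graphs, Baligács, Coester and Zbysiński [3] recently gave a constant-competitive exploration algorithm. Deng and Papadimitriou [7] study directed graphs, including Eulerian ones. In both models, a known edge can be traversed reliably.

## 2 A general navigation scheme

In this section we prove Theorem 3. The scheme has an accuracy parameter $\varepsilon\in(0,1]$, which is needed in Section 3. Theorem 3 is the case $\varepsilon=1$. Set

$$K=2\kappa,\qquad \rho=\frac{\varepsilon}{32\kappa},\qquad \iota=\ln\frac{24S^2AN^3}{\delta}.$$

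We write $pf$ for the expectation of $f$ under a distribution $p$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $\|p-q\|_1\le2H(p,q)$ and does not increase when outcomes are merged.

### 2.1 The scheme

The scheme and the black box keep separate statistics. In this section, counts refer only to steps made while serving requests.

Every pair $e$ is initially *open*. Let $\Sigma_e$ consist of $s(e)$ and the successors observed so far. The pair is *closed* as soon as it has been played at least $|\Sigma_e|\iota/\rho$ times. From then on $\Sigma_e$ is frozen, and we write $\gamma_e=|\Sigma_e|$. Note that $\sum_e\gamma_e\le2m$. A state is *finished* when all its pairs are closed.

For a closed pair, an outcome outside $\Sigma_e$ is recorded as $s(e)$. Let $P'_e$ be obtained from $P_e$ by moving the mass outside $\Sigma_e$ to $s(e)$. When $e$ is closed, and again whenever its count has doubled, we set

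$$\mathcal Q_e=\{q\text{ a distribution on }\Sigma_e:\ H(q,\hat P_e)\le\beta_e\},\qquad \beta_e^2=\gamma_e\iota/n_e\le\rho .$$

Here $n_e$ is the count at that moment, and $\hat P_e$ is the empirical distribution of the recorded outcomes. We call the later updates *refreshes*. The restriction to $\Sigma_e$ keeps the planner from searching for unseen shortcuts.

Let $U$ be a nonempty set containing all unfinished states. The *optimistic distance* $V_U$ is the least nonnegative solution of

$$V_U(s)=0\quad(s\in U),\qquad V_U(s)=1+\min_a\min_{q\in\mathcal Q_{s,a}}qV_U\quad(s\notin U).\tag{1}$$

It is the limit of value iteration started at zero. Call $W\ge0$ a *supersolution* if every $s\notin U$ has an action $a$ and a $q\in\mathcal Q_{s,a}$ with $W(s)\ge1+qW$. By induction along value iteration, $V_U\le W$ for every supersolution $W$.

> **Algorithm 1: Serving a request $\mathrm{Go}(Y)$.**
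>
> While the current state $s$ is unfinished or $s\notin Y$:
>
> 1. If $s$ is unfinished, play an open pair at $s$. This is a *probing step*.
> 2. Otherwise, let $U$ consist of $Y$ and all unfinished states, and play a minimizing action in (1). This is a *walking step*.
> 3. Record the outcome, and close or refresh the pair if this is due.

Thus the agent heads for the target of $\mathcal A$ or for an unfinished state, whichever appears nearer. If a planning problem in this paper has no finite solution, the agent acts arbitrarily. This does not happen on the event defined next.

### 2.2 The cost of the scheme

We generate outcomes in advance. Each pair has two independent i.i.d. lists, one read by the scheme and one read by own steps.

Let $\mathcal E$ be the event that the following holds for every list, every window of $n$ consecutive entries among its first $N$, and every nonempty set $\Sigma$ of states. After all outcomes outside $\Sigma$ are merged into one, the empirical and true distributions satisfy $H^2\le|\Sigma|\iota/n$.

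The squared Hellinger distance is at most the KL divergence. By the method of types [6, Chapter 11], one such inequality therefore fails with probability at most $((N+1)e^{-\iota})^{|\Sigma|}$. Hence

$$\Pr[\mathcal E\text{ fails}]\le2SAN^2\sum_{k\ge1}\big(S(N+1)e^{-\iota}\big)^k\le\delta/3 .$$

From now on we work on $\mathcal E$ and within the first $N$ steps. When a pair is closed, it has no empirical mass outside $\Sigma_e$. So every closed pair satisfies

$$P_e(\text{outside }\Sigma_e)\le\rho,\qquad P'_e\in\mathcal Q_e,\qquad H(q,P'_e)\le2\beta_e\ \text{ for all }q\in\mathcal Q_e.\tag{2}$$

The first lemma is the bound for interrupted NN searches [14, 8], in the form that we need.

**Lemma 5.** *Let $s_1,\dots,s_n$ be distinct states. Suppose that $\ell_i\le\kappa S$ and that $\ell_i\le d(s_i,s_j)$ for all $j>i$. Then $\sum_i\ell_i\le2\kappa S(1+\ln S)$.*

*Proof.* Join two states by an edge if a transition between them is possible. The graph is connected, so it has a closed walk of length at most $2S$ through all states. For $k\ge2$, consider the $k$ states with the largest values $\ell_i$. Two of them are at most $2S/k$ edges apart on the walk, and hence at distance at most $2\kappa S/k$ in both directions. So the $k$-th largest value is at most $2\kappa S/k$. This also holds for $k=1$, and we sum over $k$. ∎

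**Lemma 6.** *The function $V=V_U$ is finite, and $V(s)\le V(y)+2d(s,y)$ for all $s,y$. In particular, $V$ changes by at most $K$ along every possible transition.*

*Proof.* Let $f=d(\cdot,y)$. By the triangle inequality, $f$ changes by at most $\kappa$ along a possible transition. Every state $s\ne y$ has a pair $e$ with $P_ef=f(s)-1$. If $s$ is finished, (2) gives

$$P'_ef\le f(s)-1+\kappa\rho\le f(s)-\tfrac12 .\tag{3}$$

For $y\in U$, this makes $2f$ a supersolution, so $V$ is finite.

For general $y$, the function $W=\min\{V,V(y)+2f\}$ is a supersolution. Where $W(s)=V(s)$, which includes $s=y$, we use the minimizer in (1). Elsewhere we use (3). Hence $V\le W$. ∎

Charging the range of $V$ for each refresh would cost about $DSA$ in total. The next lemma avoids this. The reason it holds is that a walk with drift $-1$ and steps of size $K$ rarely returns after descending by a large multiple of $K^2$.

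**Lemma 7.** *A refresh increases $V_U$ by at most $24K^2$ at every state.*

*Proof.* Let the refreshed pair belong to the state $s$. We may assume $s\notin U$. Let $V$ be the old function, and let $q_u$ be its minimizing distribution at $u\notin U$. Put

$$\lambda=K^{-2},\qquad \psi(u)=\min\{1,e^{\lambda(V(u)-V(s))}\}.$$

We show that $W=V+24K^2\psi$ is a supersolution after the refresh.

First let $u\notin U$ and $u\ne s$. Then $q_u$ is still available. By Lemma 6 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,

$$q_ue^{\lambda(V-V(u))}\le1-\lambda+\lambda^2K^2=1 .$$

Thus $q_u\psi\le\psi(u)$, and so $1+q_uW\le W(u)$.

At $s$, let $e$ be the old minimizing pair, and put $q=q_s$ and $p=P'_e$. By (2), $p$ is available after the refresh. For any $h:\Sigma_e\to[0,K]$, the Euclidean triangle inequality gives

$$\big|\sqrt{ph}-\sqrt{qh}\big|\le\sqrt K\,H(p,q)\le2\sqrt{K\rho}\le\tfrac12 .$$

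Let $X=V-V(s)$, with positive and negative parts $X^+$ and $X^-$. Put $\Delta=qX^-=1+qX^+\ge1$. The last inequality yields $pX^-\ge\Delta/4$ and $pX^+\le9\Delta/4$. On $\Sigma_e$ we have $\psi=e^{-\lambda X^-}\le1-\lambda X^-/2$. Therefore

$$pW-W(s)\le pX^+-pX^--12\,pX^-\le-\Delta\le-1 .\qquad∎$$

*Proof of Theorem 3.* During a request, let $\Phi\ge0$ be the value of $V_U$ at the current state, where $U$ consists of $Y$ and the unfinished states. By Lemma 6, the initial values of $\Phi$ sum to at most $2L$ over all requests. We bound each kind of change in turn.

*Probing steps.* There are at most $3m\iota/\rho$ of them. Before a probing step at $s$ we have $\Phi=0$. Afterwards $\Phi\le K$ if $s$ is still unfinished. If the step finishes $s$, then $\Phi\le K+2\ell(s)$, where $\ell(s)=d(s,U)$ for the new set $U$. This set contains every state that is finished later, so Lemma 5 gives $\sum_s\ell(s)\le2\kappa S\iota$. Probing steps thus increase $\Phi$ by $O(\kappa^2m\iota/\varepsilon)$ in total.

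*Refreshes.* There are at most $SA\iota$ of them. By Lemma 7, they increase $\Phi$ by $O(\kappa^2m\iota)$ in total.

*Walking steps.* Consider a walking step with pair $e$ and minimizer $q$, and let $X=V_U-V_U(s(e))$. Then $qX=-1$, and $|X|\le K$ on the support of $P_e$. By (2),

$$P_eX\le-1+4K\beta_e+K\rho\le-\tfrac12+16K^2\beta_e^2 .$$

Between consecutive updates, $e$ is played $n_e$ times. So the values $\beta_e^2$ sum to at most $2m\iota^2$ over all walking steps.

Let $w$ be the number of walking steps. The deviations of $X$ from $P_eX$ form a martingale difference sequence. We stop it before the first step at which $|X|\le K$ fails on the support of $P_e$. This is a predictable rule, and it never applies on $\mathcal E$. We use Hoeffding's lemma with exponent $1/(2K^2)$ and the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-\iota}\ge1-\delta/3$, the deviations sum to at most $w/4+2K^2\iota$ at all times. Walking steps then change $\Phi$ by at most $-w/4+O(\kappa^2m\iota^2)$ in total.

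Since $\Phi\ge0$, we obtain $w/4\le2L+O(\kappa^2m\iota^2/\varepsilon)$. Adding the probing steps, the time spent on requests is at most

$$8L+O(\kappa^2m\iota^2/\varepsilon)\tag{4}$$

with probability at least $1-2\delta/3$. ∎

## 3 Sample collection with untrusted plans

We now design the black box. It follows a predicted tour and issues a request whenever the MDP departs from the prediction. The cost depends linearly on a prediction error, which we then reduce by learning.

### 3.1 Following a plan

For each pair $e$ and each $y\in\operatorname{supp}P_e\cup\{s(e)\}$, draw an arc $(e,y)$ from $s(e)$ to $y$. A *circulation* is a vector $x\ge0$ on the arcs whose inflow equals its outflow at every state. We write $x(e)=\sum_yx(e,y)$ and $|x|=\sum_ex(e)$.

An integer circulation $z$ is viewed as a supply of $z(e,y)$ *tickets* for each arc. The next algorithm uses them as in the classical construction of an Euler tour.

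> **Algorithm 2: Using the tickets of $z$.**
>
> While tickets remain:
>
> 1. Request $\mathrm{Go}(Y)$, where $Y$ is the set of states with an outgoing ticket.
> 2. While some pair $e$ at the current state $s$ has a ticket:
>    - If fewer than $z(e)$ own steps of this run have played $e$, play it and observe the outcome $y$. If a ticket $(e,y)$ is left, remove it. Otherwise, request $\mathrm{Go}(\{s\})$.
>    - Otherwise, remove any ticket $(e,y)$ and request $\mathrm{Go}(\{y\})$.

**Lemma 8.** *Algorithm 2 plays each pair $e$ in exactly $z(e)$ own steps. If $c(e,y)$ of them have outcome $y$, its requests have total length at most $3\kappa S\iota+\kappa\sum_e\|c(e,\cdot)-z(e,\cdot)\|_1$.*

*Proof.* Until $e$ has been played $z(e)$ times, it loses at most one ticket per play. This proves the first claim.

In Line 2, the pair $e$ causes $\sum_y(c(e,y)-z(e,y))^+$ requests of the first kind and $\sum_y(z(e,y)-c(e,y))^+$ of the second kind. Each has length at most $\kappa$.

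The tickets removed in one execution of Line 2 form a walk. In a circulation, such a walk can get stuck only where it started. That state then has no tickets, and the remaining tickets again form a circulation. So the requests in Line 1 end at distinct states $s_1,s_2,\dots$, and the request issued from $s_i$ has every later $s_j$ in its target set. The first request has length at most $\kappa S$, and Lemma 5 bounds the others. ∎

The black box begins by running Algorithm 2 with one ticket on each loop $(e,s(e))$. This takes $SA$ own steps and requests of total length $O(\kappa SA\iota)$. Every state is the end point of a request, so all states are finished afterwards. The black box is now told the sets $\Sigma_e$. Put

$$g=\sum_e\gamma_e\le2m,\qquad R=\kappa^2g\iota .$$

A *plan* is a circulation that uses only arcs $(e,y)$ with $y\in\Sigma_e$. The *prediction error* of a circulation is

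$$\eta(x)=\sum_e\big\|x(e,\cdot)-x(e)P'_e\big\|_1 .$$

A plan with $\eta(x)=0$ is *perfect*.

To *follow* a plan $x$, we round it to an integer circulation on the same arcs, changing each coordinate by at most one. This is possible by the integrality of network flows. We add $2\gamma_e$ tickets to each loop $(e,s(e))$ and run Algorithm 2.

**Lemma 9.** *Following a plan $x$ plays each pair $e$ in at least $x(e)+\gamma_e$ own steps. It takes at most $|x|+3g$ own steps, and its requests have total length at most*

$$\kappa\,\eta(x)+\tfrac{\varepsilon}{16}|x|+O\big(\sqrt{R|x|}+R\big).$$

*Proof.* The tickets satisfy $\|z(e,\cdot)-x(e,\cdot)\|_1\le3\gamma_e$ and $z(e)\ge x(e)+\gamma_e$. This gives both bounds on own steps.

Because the two lists are separate, the own plays of $e$ read $z(e)$ consecutive entries. Merge the outcomes outside $\Sigma_e$, which does not change $\|c(e,\cdot)-z(e,\cdot)\|_1$. We compare $c(e,\cdot)$ successively with $z(e)P_e$, $x(e)P_e$, $x(e)P'_e$, $x(e,\cdot)$ and $z(e,\cdot)$. By $\mathcal E$ and (2),

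$$\|c(e,\cdot)-z(e,\cdot)\|_1\le2\sqrt{\gamma_e\iota z(e)}+3\gamma_e+2\rho x(e)+\|x(e)P'_e-x(e,\cdot)\|_1+3\gamma_e .$$

Sum over $e$, and apply the Cauchy–Schwarz inequality and Lemma 8. ∎

A circulation with small error can be made perfect at small cost.

**Lemma 10.** *For every circulation $x$, there is a perfect plan $x'$ with $x'(e)\ge x(e)$ for all $e$ and $|x'|\le|x|+2\kappa\,\eta(x)$.*

*Proof.* Replace each $x(e,\cdot)$ by $x(e)P'_e$. This shifts a total mass of $\eta(x)/2$ between arcs of the same pair. A unit shifted from $(e,y)$ to $(e,u)$ leaves a surplus at $u$ and a deficit at $y$, where $d(u,y)\le2\kappa$.

By (3), some policy leads from $u$ to $y$ under $P'$ in at most $4\kappa$ expected steps. Its expected arc counts form a unit flow from $u$ to $y$ that is proportional to $P'_{e'}$ at every pair $e'$. Adding these flows restores the balance. ∎

### 3.2 Learning a good plan

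We maintain a compact convex set $\mathcal K$ of candidate plans. A *round with weight $\alpha>0$* chooses

$$\bar x\in\arg\max_{x\in\mathcal K}\ \sum_e\gamma_e\ln\big(\gamma_e+\alpha x(e)\big)$$

and follows $\alpha\bar x$. Let $n(e)$ be the number of own plays of $e$ in this round. Let $\bar P_e$ be their empirical distribution, with outcomes outside $\Sigma_e$ recorded as $s(e)$. The round returns the compact convex set

$$\mathcal K'=\Big\{x\in\mathcal K:\ \|x(e,\cdot)-x(e)\bar P_e\|_1\le2x(e)\sqrt{\gamma_e\iota/n(e)}\ \text{ for all }e\Big\}.$$

**Lemma 11.** *Every $x\in\mathcal K$ satisfies*

$$\kappa\sum_ex(e)\sqrt{\gamma_e\iota/n(e)}\le\sqrt{R|x|/\alpha}.\tag{5}$$

*The set $\mathcal K'$ contains all perfect plans of $\mathcal K$, and $\kappa\,\eta(x)\le4\sqrt{R|x|/\alpha}$ for all $x\in\mathcal K'$.*

*Proof.* By Lemma 9 and the first-order optimality of $\bar x$,

$$\sum_e\frac{\gamma_e\alpha x(e)}{n(e)}\le\sum_e\frac{\gamma_e\alpha x(e)}{\gamma_e+\alpha\bar x(e)}\le\sum_e\frac{\gamma_e\alpha\bar x(e)}{\gamma_e+\alpha\bar x(e)}\le g .$$

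The Cauchy–Schwarz inequality gives (5). On $\mathcal E$ we have $\|\bar P_e-P'_e\|_1\le2\sqrt{\gamma_e\iota/n(e)}$. So perfect plans are kept, and the error bound follows from the triangle inequality and (5). ∎

*Proof of Theorem 1.* Let $N=\lceil(SA\kappa B/(\varepsilon\delta))^C\rceil$, with the constant $C$ large enough that $N$ exceeds $5\kappa B$ and the bound derived below.

*The benchmark.* Let $x^*$ be a smallest perfect plan with $x^*(e)\ge b(e)$ for all $e$, and let $\varphi=|x^*|$. Applying Lemma 10 to the circulation with $b(e)$ units on each loop gives $B\le\varphi\le5\kappa B$.

Now run an optimal strategy and then return to the start, which adds at most $\kappa S$ expected steps. The expected arc counts form a circulation $x$ with $x(e)\ge b(e)$ and $x(e,\cdot)=x(e)P_e$. By (2), $\eta(x)\le2\rho|x|$. Lemma 10 gives

$$\varphi\le(1+\varepsilon/8)(\mathrm{OPT}+\kappa S).\tag{6}$$

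*The algorithm.* Let $J=\lceil\log_2(5\kappa B)\rceil$ and $\alpha_j=2^{j-J-1}$. Let $\mathcal K_1$ be the set of plans with $x(e)\ge b(e)$ for all $e$ and $|x|\le5\kappa B$. For $j=1,\dots,J$, run a round with weight $\alpha_j$ on $\mathcal K_j$. Call the chosen plan $x_j$ and the returned set $\mathcal K'_j$. Then put

$$\varphi_j=\min_{x\in\mathcal K'_j}|x|,\qquad\mathcal K_{j+1}=\Big\{x\in\mathcal K'_j:\ |x|\le\varphi_j+8\sqrt{R\varphi_j/\alpha_j}\Big\}.$$

By Lemma 9, each pair is played at least $(1-2^{-J})b(e)+1\ge b(e)$ times. So the requirement is met.

*The invariant.* We claim that $x^*\in\mathcal K_j$ and that every $x\in\mathcal K_j$ satisfies

$$\kappa\,\eta(x)\le4\sqrt{R|x|/\alpha_{j-1}},\qquad|x|\le\varphi+8\sqrt{R\varphi/\alpha_{j-1}}.\tag{7}$$

For $j=1$, this follows from $\eta(x)\le2|x|$, $|x|\le5\kappa B\le1/\alpha_0$, $B\le\varphi$ and $R\ge\kappa^2$.

Suppose that $x^*\in\mathcal K_j$. By Lemma 11, $x^*\in\mathcal K'_j$, so $\varphi_j\le\varphi$. Together with the error bound of Lemma 11, this gives (7) for $j+1$. Applying Lemma 10 to a smallest plan of $\mathcal K'_j$ gives $\varphi\le\varphi_j+8\sqrt{R\varphi_j/\alpha_j}$. Hence $x^*\in\mathcal K_{j+1}$.

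*The cost.* Let $M_j=\alpha_j|x_j|$. By (7),

$$M_j\le\alpha_j\varphi+12\sqrt{R\alpha_j\varphi},\qquad\kappa\,\eta(\alpha_jx_j)\le6\sqrt{RM_j}.$$

In particular, $\sqrt{RM_j}=O(\sqrt{R\alpha_j\varphi}+R)$. By Lemma 9, round $j$ takes at most $M_j+3g$ own steps. Its requests have total length at most $\varepsilon M_j/16+O(\sqrt{R\alpha_j\varphi}+R)$.

We have $\sum_j\alpha_j\le1$, $\sum_j\sqrt{\alpha_j}=O(1)$ and $J\le\iota$. By (4), the total number of steps is at most

$$\Big(1+\frac\varepsilon2\Big)\varphi+O\Big(\sqrt{R\varphi}+\frac{\kappa^2m\iota^2}{\varepsilon}\Big)\le\Big(1+\frac{5\varepsilon}8\Big)\varphi+O\Big(\frac{\kappa^2m\iota^2}{\varepsilon}\Big).$$

By (6), this is at most the bound in the theorem.

It remains to justify the horizon. By induction, the rounds begun within the first $N$ steps call for fewer than $N$ own steps in total, so $\mathcal E$ covers their windows. The estimate therefore applies to the run cut off at time $N$. Since it is smaller than $N$, the run ends before the cutoff. ∎

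**Unknown local diameter.** For $\tau=2,4,8,\dots$ and $k=1,2,4,\dots,\tau$, run the algorithm afresh for $\tau$ steps with the guess $k$ and $\varepsilon=1$. Stop when the requirement is met. A change of the start state alters $\mathrm{OPT}$ by at most $\kappa S$. So a run with $\kappa\le k<2\kappa$ and $\tau=O(\mathrm{OPT})+\tilde O(\kappa^2m)$ succeeds with probability at least $1-\delta$, and the total cost is $O(\tau\log\tau)$.

### 3.3 Regret

*Proof of Theorem 4.* We may assume $T\ge\kappa^2m$. Let $\varepsilon=\kappa\sqrt{m/T}$, and let $N=\lceil(T/\delta)^C\rceil$ for a large constant $C$. By Hoeffding's inequality, with probability at least $1-\delta/3$, every window of $n$ own plays estimates the mean reward within $\sqrt{\iota/n}$. We assume this as well.

Write $r\cdot x=\sum_er(e)x(e)$. Let $x^*$ maximize $r\cdot x$ among perfect plans of size $T$, and let $v=r\cdot x^*$. Applying Lemma 10 and rescaling shows that

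$$r\cdot x\le v+2\kappa\,\eta(x)\qquad\text{for every circulation $x$ of size }T.\tag{8}$$

An optimal stationary distribution of $P$, scaled by $T$, has error at most $2\rho T$. Hence $v\ge Tr^*-\varepsilon T/8$.

Let $J=\lceil\log_2T\rceil$, $\alpha_j=2^{j-J-1}$ and $\omega_j=\sqrt{RT/\alpha_j}$. Let $\mathcal K_1$ be the set of all plans of size $T$. For $j=1,\dots,J$, run a round with weight $\alpha_j$ on $\mathcal K_j$, and let $\hat r$ be its empirical rewards. Let $\mathcal K_{j+1}$ consist of those $x\in\mathcal K'_j$ for which $\hat r\cdot x$ is within $10\omega_j$ of its maximum over $\mathcal K'_j$.

By Lemma 11, each $x\in\mathcal K'_j$ satisfies $\kappa\,\eta(x)\le4\omega_j$ and $|(\hat r-r)\cdot x|\le\omega_j$. By (8), the maximum is at most $v+9\omega_j$. Since $\hat r\cdot x^*\ge v-\omega_j$, the plan $x^*$ is never removed. It follows that every $x\in\mathcal K_j$ satisfies

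$$r\cdot x\ge v-12\omega_{j-1},\qquad\kappa\,\eta(x)\le4\omega_{j-1}.$$

For $j=1$, both inequalities hold because $\omega_0\ge\kappa T$.

By Lemma 9, the own steps earn a total mean reward of at least $\sum_j\alpha_j(v-12\omega_{j-1})\ge v-O(\sqrt{RT})$. By Lemma 9 and (4), the run has at most $T+O(\kappa\sqrt{mT}\,\iota^2)$ steps. Cutting it off at time $T$ loses at most one unit of reward per omitted step. If it ends earlier, we continue arbitrarily. ∎

## 4 A lower bound

The instance is a chain in the spirit of RiverSwim [15], with a weak current. The agent must identify a good action at a constant fraction of the states, and each of them costs order $\kappa^2A$ steps.

*Proof of Theorem 2.* Let $\theta=1/\kappa$. The states are $0,\dots,S-1$, and the agent starts at $0$. Each state $i$ has one *good* action $a_i$, which moves up with probability $(1+\theta)/2$ and down otherwise. All other actions move up with probability $(1-\theta)/2$ and down otherwise. A move beyond an end of the chain leaves the state unchanged. A drift of $\theta$ is available in either direction, so the local diameter is at most $\kappa$.

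*The optimum.* An informed agent sweeps from one end to the other and back. It plays the good action with probability $3/4$ on the way up and $1/4$ on the way down. Otherwise, it plays the remaining actions of the state in cyclic order. The drift is $\theta/2$, so a round trip takes at most $4\kappa S$ expected steps.

Every state is at least $(S-1)/2\ge\kappa$ positions from the end of one of the two sweeps. In that sweep, by the gambler's ruin formula, each visit is the last with probability at most $(\theta/2)/(1-e^{-1})\le\theta$. So a round trip visits the state at least $\kappa/2$ times with probability at least $1/2$.

Each visit plays the good action with probability at least $1/4$, and the next other action with probability at least $1/4$. By Chernoff bounds, $O(A/\kappa+\log S)$ round trips play all pairs with probability at least $1/2$. Repeating until success gives $\mathrm{OPT}=O(SA+\kappa S\log S)$.

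*Few states are learned.* Draw the $a_i$ independently and uniformly. Put $n=2^{-19}\kappa^2A$ and $T=\lfloor nS/16\rfloor$, and run the algorithm for $T$ steps. Call a state $i$ *learned* from the first time at which some action has posterior probability above $1/4$ of being $a_i$. This posterior changes only through plays at $i$. Call the state *early* if it is learned within at most $n$ such plays.

We bound the probability that $i$ is early by the standard argument for bandits [2]. Fix the other good actions. Stop the run at time $T$ or after $\lfloor n\rfloor$ plays at $i$, whichever comes first. Compare with the MDP in which $i$ has no good action.

A play of $(i,a)$ contributes at most $3\theta^2$ to the KL divergence from this MDP to the one with $a_i=a$. Averaged over $a$, the divergence is therefore at most $3\theta^2n/A$. By Pinsker's inequality, any guess of $a_i$ from the stopped run is correct with probability at most

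$$\frac1A+\sqrt{\frac{3\theta^2n}{2A}}\le\frac1{256}.$$

Guessing the action whose posterior first exceeds $1/4$ is correct with probability at least $\Pr[i\text{ is early}]/4$. Hence $\Pr[i\text{ is early}]\le1/64$.

By Markov's inequality, at most $S/16$ states are early with probability at least $3/4$. At most $T/n\le S/16$ other states are learned. So with probability at least $3/4$, at most $S/8$ states are learned by time $T$.

*The other states form a barrier.* Let $p$ be the probability of moving up, conditional on the history and the chosen action. At a state that is not learned, $p\le(1-\theta/2)/2$, and so $(1-p)/p\ge e^\theta$. At every state, $(1-p)/p\ge e^{-3\theta}$.

Let $\sigma_j=e^{-3\theta}$ if state $j$ is currently learned, and $\sigma_j=e^\theta$ otherwise. When the agent is at $s$, put

$$Z=\sum_{i=0}^{s-1}\prod_{j=1}^i\sigma_j .$$

At an interior state $s$, a move changes $Z$ in expectation by $\big(p\sigma_s-(1-p)\big)\prod_{j=1}^{s-1}\sigma_j\le0$. At state $0$, it increases $Z$ by at most one. Learning a state cannot increase $Z$. If we stop at time $T$ or on reaching $S-1$, then $\mathbb E Z\le T$.

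If the agent reaches $S-1$ with at most $S/8$ learned states, then

$$Z\ge e^{\theta(S/2-2)}\ge(\kappa^2SA)^2/e .$$

By Markov's inequality, this has probability at most $1/4$. Altogether, the agent reaches $S-1$ within $T$ steps with probability at most $1/2$. The same bound then holds for some fixed choice of the good actions. ∎

## 5 Conclusion

Interleaving a planner with Nearest Neighbor removes the diameter from the cost of exploring an unknown MDP. A learner can meet any fixed requirement almost as fast as an informed agent, up to an additive term $\tilde O(\kappa^2m/\varepsilon)$. For constant $\varepsilon$, this term is optimal in $\kappa$ and $m$ up to logarithmic factors. It remains open whether $m$ can be replaced by $SA$ when the supports are large, and whether the maximum in the definition of $\kappa$ can be relaxed to a moment condition that allows rare long jumps.
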